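# Planning with Unreliable Transition Look-Ahead Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider reinforcement learning with a transition look-ahead that can be wrong. The agent receives forecasts of the next $\ell$ transitions of a known tabular MDP. It knows only that each forecast is correct with probability at least $1-\eta$, and it seeks the best worst-case return. For $\ell=1$, the discounted problem is decidable and has a memoryless optimal policy. We prove that it is undecidable for every $\ell\ge2$, every rational error rate $\eta\in(0,1/2)$ and every rational discount factor. The average-reward problem is undecidable too. These results hold for MDPs of bounded size, on which planning with perfect look-ahead takes polynomial time. As a consequence, optimal policies can require infinite memory.

## 1 INTRODUCTION

An agent in a Markov decision process (MDP) normally learns the outcome of an action by playing it. With *transition look-ahead*, it is told beforehand where each sequence of $\ell$ actions would lead. Pla et al. (2026a) showed that planning with this information is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Their analysis adds the look-ahead to the state, which yields a large but finite MDP.

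In practice, look-ahead comes from a traffic service, a simulator or a learned model, and it sometimes fails. One may be able to bound how often it fails without knowing what it reports when it does. Pla et al. (2026a) ask how noisy predictions and robustness affect the hardness of planning. We study this question under the contamination model of Huber (1964): each forecast is correct with probability at least $1-\eta$ and is otherwise arbitrary.

**Related Work and Contribution.** Our main result is that an arbitrarily small error rate turns the boundary between $\ell=1$ and $\ell=2$ into a boundary of *decidability*. With one step, one can decide whether a target return can be guaranteed (Theorem 1). With two or more steps, no algorithm can do so (Theorems 2 and 4), and finite memory no longer suffices (Corollary 3). This happens although the state is fully observed, the kernel is known, and the errors have no effect on the dynamics. The size of the look-ahead tree plays no role, since our MDPs have boundedly many states and actions.

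Learning with look-ahead was studied by Merlis (2024, 2026). Pla et al. (2026b) proved NP-hardness for every fixed discount factor. They also gave a randomized approximation scheme, which extends to noisy forecasts whose posterior law is known. Lu et al. (2026) obtained Bellman equations for calibrated forecasts delivered in blocks. These treatments of noise assume a fixed stochastic model of the errors. Worst-case errors are the usual concern of algorithms with predictions (Mitzenmacher and Vassilvitskii, 2020; Li et al., 2023). The one-shot problem of consulting an adviser who is truthful with known probability and otherwise arbitrary is studied by Dworczak and Smolin (2026).

Undecidability is known for partially observable MDPs (Madani et al., 2003). It was recently shown for non-rectangular robust MDPs (arXiv:2612.22698), whereas rectangular ones admit dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). In those undecidable problems, the input describes a hidden process or an uncertainty set that couples the transitions. Here the input is an ordinary MDP, and the uncertainty is one fixed constraint imposed separately at each step.

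Like Madani et al., we reduce from the emptiness problem for probabilistic automata. In our reduction, the automaton is run by the agent's own mixing probabilities, which must keep the forecaster indifferent between lying and telling the truth. That an information lag of two moves couples successive mixed actions is a classical observation about pursuit games (Dubins, 1957; Scarf and Shapley, 1957). We show that forecast errors alone can force this coupling to carry out any prescribed stochastic matrices.

## 2 PROBLEM FORMULATION

### 2.1 Markov decision processes and evaluation criteria

Let $\mathcal M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP with rational data, rewards in $[0,R_{\max}]$ and initial state $s_0$. As in Pla et al. (2026b), we generate its dynamics from i.i.d. *tables* $\Theta_0,\Theta_1,\dots$. The entries $\Theta_t(s,a)\sim P(\cdot\mid s,a)$ are independent, and
$$s_{t+1}=\Theta_t(s_t,a_t).$$
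Let $\Omega$ be the set of tables of positive probability. We call $\Theta_t(s,\cdot)$ the *row* of $s$. The discounted return and the average reward are
$$v_\gamma=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad g=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r(s_t,a_t).$$

### 2.2 Unreliable transition look-ahead

Each table $\Theta_j$ has one forecast $\hat\Theta_j\in\Omega$. Forecasts are issued in order, and $\hat\Theta_j$ is issued just before the action at time $\max(0,j-\ell+1)$.

**Definition 1 (Policy).** A policy $\pi$ gives the law of $a_t$ as a function of $s_0,a_0,\dots,s_t$ and $\hat\Theta_0,\dots,\hat\Theta_{t+\ell-1}$.

**Definition 2 (Forecaster).** A forecaster $\nu$ gives the law of $\hat\Theta_j$ as a function of $\Theta_0,\dots,\Theta_j$, the earlier forecasts, and the states and actions so far. It is *$\eta$-reliable* if this law always puts mass at least $1-\eta$ on $\Theta_j$.

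**Remark.** The case $\eta=0$ is perfect look-ahead. In that case the state and the current window of forecasts form a finite MDP. The same is true when forecasts pass through a known memoryless noise channel. For bounded $|\mathcal S|$, $|\mathcal A|$ and $\ell$, both problems are linear programs of bounded dimension.

### 2.3 Decision problems

The following are the robust versions of the problems of Pla et al. (2026a). The depth $\ell$ and the rational error rate $\eta$ are fixed.

**Definition 3 ($(\ell,\eta)$-DVDP).** Given $\mathcal M$, $s_0$ and rationals $\gamma\in(0,1)$ and $\theta$, is there a policy $\pi$ with $v_\gamma(\pi,\nu)\ge\theta$ for every $\eta$-reliable $\nu$?

**Definition 4 ($(\ell,\eta)$-ARDP).** Given $\mathcal M$, $s_0$ and a rational $\theta$, is there a policy $\pi$ with $g(\pi,\nu)\ge\theta$ for every $\eta$-reliable $\nu$?

We say that such a policy *guarantees* $\theta$. We write $\Pi^0_1$ for the class of complements of recursively enumerable sets. A $\Pi_1^0$-complete problem is undecidable.

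## 3 PLANNING WITH ONE STEP OF UNRELIABLE LOOK-AHEAD

When $\ell=1$, each table is used before the next forecast is issued. The forecaster therefore carries no relevant private information from one step to the next.

**Theorem 1 (One step is decidable).** For every rational $\eta\in[0,1]$, $(1,\eta)$-DVDP is decidable, in polynomial time if $|\mathcal S|$ and $|\mathcal A|$ are bounded. The best guarantee is attained by a randomized policy that uses only the current state and forecast.

*Proof sketch.* At each state, the agent chooses a map from forecasts to actions, and the forecaster chooses a map from tables to lies. This is a finite stochastic game in the sense of Shapley (1953), and its value is definable over the reals. Appendix S1 gives the details. ∎

## 4 PLANNING WITH TWO OR MORE STEPS OF UNRELIABLE LOOK-AHEAD

**Theorem 2 (Undecidability for $\ell\ge2$, discounted).** There is an absolute constant $n_0$ with the following property. Fix $\ell\ge2$ and rationals $\eta\in(0,1/2)$ and $\gamma\in(0,1)$. Then $(\ell,\eta)$-DVDP with discount factor $\gamma$ is $\Pi^0_1$-complete, even for MDPs with at most $\ell n_0$ states and $n_0$ actions.

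*Proof sketch.* Take $\ell=2$. Given stochastic matrices $M_1,M_2$ and vectors $\mu,f$, it is undecidable whether $\langle f,M_{\lambda_n}\cdots M_{\lambda_1}\mu\rangle\le0$ for all words. We encode this condition in three stages.

*Forecasts that carry one bit.* At each step the agent may exit through a gamble that is usually profitable and rarely disastrous. A forecast of disaster is an *alarm*. The stakes are such that the agent should exit exactly when there is no alarm. Because disasters are much rarer than errors, most alarms can be false. The forecaster can then make the rest of an alarm uninformative, however small $\eta$ is. After an alarm, the agent mixes blindly between several terminal lotteries and an action that continues the process and draws a random letter. Let $\sigma_h$ be its mixed action after the word $h$.

*Indifference as a linear equation.* When it decides whether to raise a false alarm, the forecaster knows two true tables. It knows the current lottery payoffs $u$, the letter $\lambda$, and the next payoffs $u'$. It compares the outcome of the gamble with the agent's return after an alarm. That return depends on $(u,u')$ through a positive combination of $\langle\sigma_h,u\rangle$ and $\langle\sigma_{h\lambda},u'\rangle$.

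We construct a forecaster $\nu^\circ$ that holds every policy to at most $\theta$ and randomizes its decision at a prescribed list of triples $(\lambda,u,u')$. A policy can guarantee $\theta$ only if $\nu^\circ$ is a best reply to it. Each triple thus imposes a linear equation between $\sigma_h$ and $\sigma_{h\lambda}$.

*Running the automaton.* We choose the triples so that the deviation $\delta_h$ of $\sigma_h$ from a reference distribution satisfies $\delta_{h\lambda}\propto M_\lambda\delta_h$. A reset letter sets $\delta_h\propto\mu$, and one further triple imposes $\langle f,\delta_h\rangle\le0$. Hence $\theta$ can be guaranteed exactly when the automaton condition holds. Appendix S2 contains the full proof. ∎

The forecasters used in the proof never observe the agent. The policy used in the proof reads one entry of each forecast, and that entry lies in the depth-$\ell$ tree rooted at the current state. The hardness therefore persists if errors are exogenous, or if the agent sees only the forecast tree.

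A *finite-memory* policy feeds its observations to a finite deterministic automaton and draws its action from a distribution attached to the automaton's state. Stationary policies of the usual augmented MDP are of this kind.

**Corollary 3 (Finite memory does not suffice).** For $\ell,\eta,\gamma$ as in Theorem 2, there is an MDP in which no finite-memory policy attains the best guarantee.

*Proof.* Against a fixed memory automaton, the forecaster faces a finite discounted MDP whose data are polynomials in the action probabilities. Whether some choice of these probabilities guarantees $\theta$ is a first-order sentence over the reals, so it is decidable (Tarski, 1951). If finite memory always sufficed, enumerating automata would make the positive instances recursively enumerable. This contradicts Theorem 2. ∎

**Theorem 4 (Undecidability for $\ell\ge2$, average reward).** For every $\ell\ge2$ and rational $\eta\in(0,1/2)$, $(\ell,\eta)$-ARDP is undecidable. This holds even for MDPs of bounded size that return to $s_0$ from every state in bounded expected time, whatever the agent does.

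*Proof sketch.* The construction for Theorem 2 terminates quickly and remains valid for $\gamma=1$. We restart it whenever it terminates and charge $\theta$ per episode. An average reward of zero can then be guaranteed exactly when $\theta$ can be guaranteed in one episode. See Appendix S3. ∎

## 5 CONCLUSION AND FUTURE WORK

With perfect forecasts, or with a known memoryless noise model, look-ahead planning is a finite problem. If only the error rate is known, two steps of look-ahead make it undecidable and can force optimal policies to use infinite memory.

The result concerns exact guarantees. The best discounted guarantee can be approximated by truncating the horizon, and the complexity of approximating it remains open. Our proof also uses three features of the model: an error may affect a whole table, each table is forecast once, and the agent never learns the outcomes of actions it did not play. It would be useful to know whether changing one of these restores decidability, and what happens for $1/2\le\eta<1$.

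## S1 Proof of Theorem 1

For $v\in\mathbb R^{\mathcal S}$ and $s\in\mathcal S$, let $U(a,\Theta)=r(s,a)+\gamma v(\Theta(s,a))$. For maps $\alpha:\Omega\to\mathcal A$ and $\phi:\Omega\to\Omega$, put
$$N_{s,v}(\alpha,\phi)=\mathbb E_\Theta\big[(1-\eta)\,U(\alpha(\Theta),\Theta)+\eta\,U(\alpha(\phi(\Theta)),\Theta)\big].$$
The operator sending $v$ to the vector of values of the matrix games $N_{s,v}$ is a $\gamma$-contraction. Let $v^*$ be its fixed point.

Conditionally on everything that precedes $\Theta_t$, a reliable forecaster acts as a mixture of maps $\phi$, and a policy acts as a mixture of maps $\alpha$. Suppose the agent draws $\alpha$ afresh from an optimal strategy of $N_{s_t,v^*}$. Then, against every reliable forecaster,
$$\mathbb E[r(s_t,a_t)+\gamma v^*(s_{t+1})\mid\text{past}]\ge v^*(s_t).$$
Summing over $t$ shows that this policy guarantees $v^*(s_0)$. Symmetrically, the forecaster can hold every policy to $v^*(s_0)$.

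The statement $v^*(s_0)\ge\theta$ is an existential sentence over the reals, whose variables are $v^*$ and the optimal mixed strategies. It is therefore decidable. The numbers of variables and inequalities, and their degrees, depend only on $|\mathcal S|$ and $|\mathcal A|$. When these are bounded, the sentence is decidable in polynomial time (Renegar, 1992). ∎

## S2 Proof of Theorem 2

**Input instance.** We use emptiness of probabilistic automata with a strict cut point. The vector $f$ below is the indicator of the accepting states minus the cut point.

**Lemma S1** (Paz, 1971; Blondel and Canterini, 2003). For some fixed integer $d$, the following problem is $\Pi^0_1$-complete. Given rational column-stochastic $d\times d$ matrices $M_1,M_2$, a rational probability vector $\mu$ and a rational $f\in[-1,1]^d$, decide whether
$$\langle f,M_{\lambda_n}\cdots M_{\lambda_1}\mu\rangle\le0\quad\text{for all }n\ge0\text{ and }\lambda_1,\dots,\lambda_n\in\{1,2\}.\tag{$\star$}$$

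Steps 1–5 prove the next statement. We allow negative rewards until Step 6, and we allow $\gamma=1$ for use in Appendix S3.

**Proposition S2.** Let $\ell=2$, and let $\gamma\in(0,1]$ and $\eta\in(0,1/2)$ be rational. From $(M_1,M_2,\mu,f)$ one can compute an MDP with $O(d^2)$ states and $d+5$ actions, and a rational $\theta$, such that some policy guarantees $\theta$ if and only if $(\star)$ holds.

### Step 1: MDP construction

Set
$$\beta=\frac\gamma4,\qquad B=\frac8{\beta^2\eta},\qquad C=\frac{2B}{1-2\eta}+12,\qquad\kappa=\frac{\eta^2}{4C}.$$

**Registers and tests.** The actions are $\mathsf{next}$, $\mathsf{exit}$ and the *registers*
$$E=\{1,\dots,d,\mathsf{ref},\mathsf{slack},\mathsf{null}\}.$$
We extend vectors of $\mathbb R^d$ by zeros to $\mathbb R^E$, and write $e_a$ for the unit vectors. We fix a list $x_1,\dots,x_K$ of $K=3d+6$ triples $(\lambda,u,u')$, called *tests*:

- (T1) $(\lambda,0,0)$ for $\lambda\in\{0,1,2\}$;
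- (T2) $(0,e_{\mathsf{ref}},0)$ and $(0,0,e_{\mathsf{ref}})$;
- (T3) $(0,0,e_i)$ for $i\in[d]$;
- (T4) $(\lambda,-\beta\eta M_\lambda(i,\cdot),e_i)$ for $\lambda\in\{1,2\}$ and $i\in[d]$;
- (T5) $(0,f,0)$.

For $i\in[d]$, let $X_i$ be the set of $i$-th coordinates of the vectors in these tests. Let $X_{\mathsf{ref}}=X_{\mathsf{slack}}=\{0,1\}$ and $X_{\mathsf{null}}=\{0\}$. Put $X=\prod_{a\in E}X_a\subset[-1,1]^E$.

**States and transitions.** There are an initial state $s_0$, four *working states* $w_*,w_0,w_1,w_2$, two gamble states $s_Z,s_Z'$, payoff states, and an absorbing sink with reward zero. We say that an action *pays* a random amount $x$ if it leads to a payoff state, one per outcome, that has reward $x/\gamma$ and leads to the sink.

1. At $s_0$, $\mathsf{next}$ leads to $w_*$ and $\mathsf{exit}$ leads to $s_Z'$.
2. At a working state, register $a$ pays a uniform element of $X_a$, and $\mathsf{exit}$ leads to $s_Z$. Action $\mathsf{next}$ leads to each of $w_0,w_1,w_2$ with probability $\kappa/3$, and to the sink otherwise.
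3. State $s_Z$ has one action, which pays $Z/\gamma$ according to the table below. State $s'_Z$ is the same, with all payments multiplied by $C$.

| Outcome | $\mathsf{top}$ | $k\in[K]$ | $\mathsf{bottom}$ |
|---|---|---|---|
| Probability | $1/2$ | $p=(1/2-\varepsilon)/K$ | $\varepsilon$ |
| $Z$ | $H$ | $z_k$ | $-H/(2\varepsilon)$ |

Thus the gamble reached by exiting a working state at time $t$ is worth $Z$ in time-$t$ units, and its outcome is an entry of $\Theta_{t+1}$.

**Rewards.** At working states,
$$r(w_\lambda,a)=R_\lambda+\tilde r_\lambda(a),$$
where $R_*=0$, $R_\lambda=\lambda$ for $\lambda\in\{0,1,2\}$, and $\tilde r_\lambda(\mathsf{exit})=0$. The other corrections $\tilde r_\lambda(a)$ are set in Step 3.

The listed actions at $s_0,s_Z,s_Z'$ have reward zero. Unlisted actions there lead to the sink, with a reward so low that exiting, or taking the gamble, is better for every outcome. We may assume they are never played. Under any policy and forecaster, the time to reach the sink has a uniformly geometric tail.

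**Remaining parameters.** Let $Y_t$ consist of the rows of the four working states in $\Theta_t$. Let $L$ be its law, restricted to its support. Define
$$\rho=\frac\eta2+(1-\eta)\varepsilon,\qquad\bar\rho=\rho+\eta pK=\eta+(1-2\eta)\varepsilon.$$
Choose a rational $\varepsilon$ with $0<\varepsilon\le\frac\eta2\min_yL(y)$ such that $(u,u')\mapsto u+\beta\bar\rho u'$ is injective on $X^2$. Injectivity excludes only finitely many values. We have $\rho\ge\eta/2$ and $\eta\le\bar\rho<1/2$.

Next choose a rational distribution $\sigma$ with full support on $E\cup\{\mathsf{next}\}$ and $\sigma(\mathsf{next})=1/4$, such that
$$\Gamma(\lambda,u,u')=\langle\sigma,u\rangle+\beta\big(\lambda+B+\bar\rho\langle\sigma,u'\rangle\big)$$
is injective on $\{0,1,2\}\times X^2$. Inner products range over $E$.

Such a $\sigma$ exists. Two triples that differ only in $\lambda$ are always separated. For any other pair, the vectors $u+\beta\bar\rho u'$ are distinct and both vanish at $\mathsf{null}$. The difference of the two values of $\Gamma$ is then a nonconstant affine function of $\sigma$. So only finitely many hyperplanes are excluded.

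Let $\Delta$ be the smallest gap between values of $\Gamma$. Choose a rational $\tau>0$ with
$$17\tau/\eta^2<\min\{\Delta/4,\ \min_a\sigma(a)\}.\tag{S1}$$
Let $o_k=\beta\bar\rho\tau\mu_i$ if $k$ indexes the $i$-th test in (T3), and $o_k=0$ otherwise. Define $z_k$ and $H$ by
$$z_k=\Gamma(x_k)+o_k,\qquad(1-2\eta)\frac H2+(1-\eta)p\sum_kz_k=B.\tag{S2}$$
Since $\beta B\ge64$ and $pK\le1/2$, these definitions give
$$|z_k-\beta B|\le2,\quad62\le z_k\le\frac B2,\quad(1-2\eta)\frac H2\ge\frac{3B}4,\quad\frac{3B}2\le H\le C-12.\tag{S3}$$

### Step 2: A family of forecasters and its dynamic program

The *active gamble* of $\Theta_t$ is the entry of $s_Z'$ for $t=1$ and that of $s_Z$ for $t\ge2$. Let $Z_t$ be its value, without the factor $C$. A forecast is an *alarm* if it reports $\mathsf{bottom}$ for the active gamble.

The *spine* is the trajectory obtained by always playing $\mathsf{next}$. It depends only on the tables, and an agent in a working state is on the spine. When the spine is in a working state at time $t$, write that state's row as $\omega_t=(u_t,b_t)$. Here $u_t\in X$ lists the register payments, and $b_t\in\{0,1,2,\dagger\}$ is the outcome of $\mathsf{next}$, with $\dagger$ denoting the sink.

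A row is *dead* if $b_t=\dagger$ and *alive* otherwise. The word at time $t$ is $h=b_1\cdots b_{t-1}$. If $\omega_t$ is dead, we let $\omega_{t+1}$ be the row of $w_*$ by convention.

A *rule* $q$ is a family of numbers $q_k(h,\omega,\omega')\in[0,1]$. It defines a forecaster $\nu_q$ as follows. At time $0$, put $q_k=1$. At a time $t$ when the spine is in a working state, put $q_k=q_k(h,\omega_t,\omega_{t+1})$. In both cases, the report on the active gamble and on $Y=Y_{t+1}$ depends on the true outcome of that gamble:

- On $\mathsf{bottom}$, report $(\mathsf{top},Y)$ with probability $\eta$.
- On $k$, report $(\mathsf{bottom},\hat Y)$ with probability $\eta q_k$, where $\hat Y\sim L$ is drawn independently.
- On $\mathsf{top}$, report $(\mathsf{bottom},\hat Y)$ with probability $\eta$, where $\hat Y$ has law
$$D(y\mid Y)=\frac2\eta\Big(\rho L(y)-(1-\eta)\varepsilon\mathbf 1\{y=Y\}\Big).$$

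In all remaining cases, and for all other entries and tables, the report is truthful. The choice of $\varepsilon$ makes $D(\cdot\mid Y)$ a probability distribution, and $\nu_q$ is $\eta$-reliable.

**Lemma S3.** At a time $t$ as above, condition on all tables and forecasts of index at most $t$.

(a) Given also $Y_{t+1}$, the probability of an alarm with $\hat Y_{t+1}=y$ is $Q\,L(y)$, where $Q=\rho+\eta p\sum_kq_k\in[\rho,\bar\rho]$.

(b) Given instead $\hat\Theta_{t+1}$, the mean of $Z_{t+1}$ is at most $-B/2$ if this forecast is an alarm, and at least $62$ otherwise.

*Proof.* For (a), add the contributions of the three cases:
$$(1-\eta)\varepsilon\mathbf 1\{y=Y\}+\eta p\sum_kq_kL(y)+\frac\eta2D(y\mid Y)=Q\,L(y).$$

For (b), note that $\mathbb E_YD(y\mid Y)=L(y)$. The report $(\mathsf{bottom},y)$ has probability at most $L(y)$. By (S3), the integral of $Z_{t+1}$ over this event is at most
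$$L(y)\Big(-(1-\eta)\frac H2+\eta\frac H2+\eta p\sum_kz_k\Big)\le-L(y)\frac B2.$$
A report $(k,y)$ is always true, and $z_k\ge62$. The report $(\mathsf{top},y)$ has probability at most $L(y)$, and the integral of $Z_{t+1}$ over it is $L(y)(1-2\eta)H/2\ge62L(y)$. ∎

A *simple policy* exits at the first non-alarm among $\hat\Theta_1,\hat\Theta_2,\dots$. On an alarm, it plays $\mathsf{next}$ at $s_0$, and it plays a distribution $\sigma_h$ on $E\cup\{\mathsf{next}\}$ at word $h$. We index $R$ and $\tilde r$ by $h$ through its working state, and put
$$c_h=\sum_a\sigma_h(a)\tilde r_h(a).$$

Fix a simple policy and a rule $q$. Let $\Psi_h(\omega)$ be the expected return from word $h$ given the current row $\omega$, before the next table is drawn. Let $G_h(\omega,\omega')$ be the expected return after an alarm, excluding $R_h$, given both rows. For $\omega=(u,b)$, the definition of $\nu_q$ and (S2) give
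$$G_h(\omega,\omega')=c_h+\langle\sigma_h,u\rangle+\gamma\sigma_h(\mathsf{next})\mathbf 1\{b\ne\dagger\}\Psi_{hb}(\omega'),\tag{S4}$$
$$\Psi_h(\omega)=R_h+B+\mathbb E_{\omega'}\Big[\rho G_h+\eta p\sum_k\big(q_kG_h+(1-q_k)z_k\big)\Big].\tag{S5}$$
This recursion is a contraction on bounded arrays, with factor at most $\bar\rho$. The return from $s_0$ is
$$CB+\gamma\bar\rho\,\mathbb E_\omega\Psi_\emptyset(\omega).\tag{S6}$$

**The reference forecaster.** Let $\nu^\circ=\nu_{q^\circ}$, where $q^\circ$ does not depend on $h$ and is defined as follows.

- If $\omega$ is dead, then $q_k^\circ=1$.
- If $\omega$ and $\omega'$ are alive, then $q_k^\circ=0$.
- If $\omega=(u,\lambda)$ is alive and $\omega'=(u',\dagger)$, let $x=(\lambda,u,u')$. Then $q_k^\circ=1$ if $\Gamma(x)<\Gamma(x_k)$, and $q_k^\circ=0$ if $\Gamma(x)>\Gamma(x_k)$. If $x=x_k$, then $q_k^\circ=1/2$ for tests (T1)–(T4) and $q_k^\circ=1$ for (T5).

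In the last case we write $G_h(x)$ for $G_h(\omega,\omega')$. Because $q^\circ_k=1$ on dead rows, under $\nu^\circ$ we have
$$G_h(\lambda,u,u')=c_h+\langle\sigma_h,u\rangle+\gamma\sigma_h(\mathsf{next})\Big(\lambda+B+\bar\rho\big(c_{h\lambda}+\langle\sigma_{h\lambda},u'\rangle\big)\Big).\tag{S7}$$

Call a simple policy *balanced* if $c_h=0$ and $\sigma_h(\mathsf{next})=1/4$ for all $h$.

**Lemma S4.** For a balanced policy against $\nu^\circ$, we have $B-1\le\Psi_h\le H$ and $-1\le G_h\le B/2$. Moreover, for every $k$, $G_h(\omega,\omega')<z_k$ if $\omega$ is dead, and $G_h(\omega,\omega')>z_k$ if both rows are alive.

*Proof.* If all entries of $\Psi$ lie in $I=[B-1,\,5B/4+2]$, then (S4) gives $G\in[-1,B/2]$. The bracket in (S5) is $\bar\rho$ times a convex combination of $G$ and the $z_k$, so (S5) returns values in $I$. The fixed point therefore lies in $I$, and $5B/4+2\le H$.

If $\omega$ is dead, then $G_h\le1<z_k$. If $\omega$ is alive, then $G_h\ge\beta B-2$. Since also $z_k\ge\beta B-2$, every alive row has $\Psi\ge B+\eta(\beta B-2)$. Hence, when both rows are alive,
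$$G_h\ge\beta B+\beta\eta(\beta B-2)-1=\beta B+7-2\beta\eta>z_k.\qquad∎$$

### Step 3: Choosing the rewards and the threshold

We now choose $\tilde r$ to make the agent indifferent after an alarm from $\nu^\circ$.

Suppose the agent is at $w_\lambda$ at time $t$, and $\hat\Theta_1,\dots,\hat\Theta_{t+1}$ are all alarms. By Lemma S3(a), the likelihood of these forecasts given the spine rows is proportional to $\prod_{j=1}^tQ(\omega_j,\omega_{j+1})$. The agent knows $b_1,\dots,b_{t-1}$, and $Q=\rho$ whenever both rows are alive. Its posterior $\Pi_\lambda$ on $(\omega_t,\omega_{t+1})$ therefore has density, relative to the prior, proportional to
$$n_\lambda(\omega)\,Q(\omega,\omega'),\qquad\text{where } n_\lambda(\omega)=\mathbb E_{u}\,Q((u,\lambda),\omega)\text{ for }\lambda\ne*,\text{ and } n_*=\bar\rho.$$
This posterior depends only on the current state. Both factors lie in $[\eta/2,1]$, so the normalized density lies in $[\eta^2/4,\,4/\eta^2]$.

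Let $\pi^\circ$ be the simple policy with $\sigma_h\equiv\sigma$. Let $\Psi^\circ$ be its array against $\nu^\circ$ when $\tilde r=0$. This array depends on $h$ only through the working state, so it solves a finite rational linear system. Define
$$m_\lambda(a)=\mathbb E_{\Pi_\lambda}[u_a]\quad(a\in E),\qquad m_\lambda(\mathsf{next})=\gamma\,\mathbb E_{\Pi_\lambda}\big[\mathbf 1\{b\ne\dagger\}\Psi^\circ_b(\omega')\big],$$
$$\bar m_\lambda=\sum_a\sigma(a)m_\lambda(a),\qquad\tilde r_\lambda(a)=\bar m_\lambda-m_\lambda(a).$$
Since $\sum_a\sigma(a)\tilde r_\lambda(a)=0$, the policy $\pi^\circ$ is balanced under these rewards, and its array is still $\Psi^\circ$. Set
$$\theta=v_\gamma(\pi^\circ,\nu^\circ),$$
which is rational and computable by (S6). This completes the construction.

Under $\Pi_\lambda$, the current row is alive with probability at most $4\kappa/\eta^2=1/C$. Together with Lemma S4 and the lower bound on the density, this gives
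$$|m_\lambda(a)|\le1,\qquad|\tilde r_\lambda(a)|\le2,\qquad m_\lambda(\mathsf{null})=0,\qquad m_\lambda(\mathsf{slack})\ge\eta^2/8.\tag{S8}$$

Call the agent's history at time $t$ *regular* if it is at $s_0$ or a working state and $\hat\Theta_1,\dots,\hat\Theta_t$ are alarms. Call a policy *obedient* if, almost surely under $\nu^\circ$, it exits at a regular history exactly when the newest forecast $\hat\Theta_{t+1}$ is not an alarm.

**Lemma S5.** Every policy satisfies $v_\gamma(\pi,\nu^\circ)\le\theta$, with equality if and only if it is obedient.

*Proof.* We compare the available actions at a regular history.

*The newest forecast is an alarm.* At $w_\lambda$, playing any register or $\mathsf{next}$ and then following $\pi^\circ$ yields exactly $R_\lambda+\bar m_\lambda\ge R_\lambda-1$. Exiting yields at most $R_\lambda-B/2$, by Lemma S3(b). At $s_0$, playing $\mathsf{next}$ and then following $\pi^\circ$ yields a positive return, while exiting yields a negative one.

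*The newest forecast is not an alarm.* First note that any behaviour from a working state yields at most $H+12\le C$ in expectation, even given the current table. Indeed, the expected number of working states visited is at most $1+1/(1-\kappa)\le3$. Each gives reward at most $4$, and the final payment is at most $H$.

At $s_0$, exiting yields at least $62C$, and $\mathsf{next}$ yields at most $C$.

At $w_\lambda$, exiting yields at least $R_\lambda+62$, and a register yields at most $R_\lambda+3$. The posterior density of $\omega_t$ is proportional to $n_\lambda(\omega_t)$ times a factor in $[1-\eta,1]$. So this row is alive with probability at most $4\kappa/\eta\le1/C$. Hence $\mathsf{next}$, followed by any behaviour, also yields at most $R_\lambda+3$.

Now let $\pi_n$ follow $\pi$, except that it switches to $\pi^\circ$ at time $n$ if the history is then regular. The comparisons above give $v_\gamma(\pi_{n+1},\nu^\circ)\le v_\gamma(\pi_n,\nu^\circ)$, with equality exactly when $\pi$ obeys almost surely at time $n$. This sequence starts at $\theta$. It converges to $v_\gamma(\pi,\nu^\circ)$ because the time to reach the sink has a geometric tail. ∎

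### Step 4: Soundness

Suppose that $\pi$ guarantees $\theta$. We prove $(\star)$.

By Lemma S5, $\pi$ is obedient and $v_\gamma(\pi,\nu^\circ)=\theta$. Thus $\nu^\circ$ minimizes $v_\gamma(\pi,\cdot)$. The regular histories of positive probability are the same under every $\nu_q$, so $\pi$ obeys under all of these forecasters.

**Reduction to a simple policy.** By Lemma S3(a), the reports $\hat Y$ attached to alarms can be generated by an i.i.d. sequence with law $L$. This sequence is independent of the $Y_t$, the alarm times, and the gamble values at non-alarms. The forecast of $\Theta_0$ and the reports on inactive gambles are also independent of everything that affects the return.

For $\pi$, all these observations are therefore private randomness whose law does not depend on $q$. Let $\sigma_h$ be the law of its action after an alarm at $h$, averaged over this randomness and conditional on its having played $\mathsf{next}$ so far. Choose $\sigma_h$ arbitrarily if that event has probability zero. The resulting simple policy has the same return as $\pi$ against every $\nu_q$.

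**Indifference.** Call $h$ *reachable* if $\sigma_{h'}(\mathsf{next})>0$ for every proper prefix $h'$ of $h$. Fix a reachable $h$ and a test $x_k=(\lambda,u,u')$. Change the single number $q_k(h,(u,\lambda),(u',\dagger))$ from its reference value $q^\circ_k$ to some $q\in[0,1]$. By (S4)–(S6), the return changes by a positive multiple of
$$(q-q_k^\circ)\,\big(G_h(x_k)-z_k\big).$$
This change cannot be negative. Hence $G_h(x_k)=z_k$ for (T1)–(T4), where $q_k^\circ=1/2$, and $G_h(x_k)\le z_k$ for (T5), where $q_k^\circ=1$.

Use (S7), and subtract the equation of the test (T1) with the same letter. For each test $x_k=(\lambda,u,u')$ this gives
$$\langle\sigma_h,u\rangle+\gamma\bar\rho\,\sigma_h(\mathsf{next})\langle\sigma_{h\lambda},u'\rangle=\langle\sigma,u\rangle+\beta\bar\rho\langle\sigma,u'\rangle+o_k,\tag{S9}$$
with $\le$ in place of equality for (T5).

**Reading off the automaton.** The two tests (T2) give
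$$\sigma_h(\mathsf{ref})=\sigma(\mathsf{ref}),\qquad\sigma_h(\mathsf{next})\,\sigma_{h0}(\mathsf{ref})=\sigma(\mathsf{ref})/4>0.$$
By the second equation and induction, every word is reachable. The first equation, applied at $h0$, then gives $\sigma_h(\mathsf{next})=1/4$.

Put $\delta_h=(\sigma_h(i)-\sigma(i))_{i\in[d]}$. Tests (T3), (T4) and (T5) become
$$\delta_{h0}=\tau\mu,\qquad\delta_{h\lambda}=\frac\eta{\bar\rho}M_\lambda\delta_h\quad(\lambda=1,2),\qquad\langle f,\delta_h\rangle\le0.\tag{S10}$$
Taking $h=0\lambda_1\cdots\lambda_n$ proves $(\star)$.

### Step 5: Completeness

Suppose that $(\star)$ holds. Set $\delta_\emptyset=0$, and define the other $\delta_h$ by the two equations in (S10). Then $\|\delta_h\|_1\le\tau$, and $(\star)$ gives $\langle f,\delta_h\rangle\le0$ for all $h$.

At a word $h$ with working state $w_\lambda$, let
$$\xi_h=-\frac{\sum_{i\in[d]}\delta_h(i)m_\lambda(i)}{m_\lambda(\mathsf{slack})},\qquad\sigma_h=\sigma+\delta_h+\xi_he_{\mathsf{slack}}-\Big(\xi_h+\sum_i\delta_h(i)\Big)e_{\mathsf{null}}.$$
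By (S8), $\|\sigma_h-\sigma\|_1\le17\tau/\eta^2$, so $\sigma_h$ is a distribution by (S1). The perturbation $\sigma_h-\sigma$ has sum zero and is orthogonal to $m_\lambda$, so $c_h=0$. We have thus defined a balanced simple policy $\pi$. It is obedient, and Lemma S5 gives $v_\gamma(\pi,\nu^\circ)=\theta$.

It remains to show that no reliable forecaster lowers this return. The policy $\pi$ reacts only to whether a forecast is an alarm. The forecaster therefore faces an MDP with state $(h,\omega)$, in which it sees the next table and chooses an alarm probability. Reliability confines this probability to $[1-\eta,1]$ on $\mathsf{bottom}$ and to $[0,\eta]$ on the other outcomes.

We check that $\nu^\circ$ is greedy for its own value array. Apart from $R_h$, an alarm yields $G_h$ and a non-alarm yields $Z$.

*Outcomes $\mathsf{top}$ and $\mathsf{bottom}$.* Lemma S4 gives $-H/(2\varepsilon)\le G_h\le H$. Lying with probability $\eta$ is optimal on both outcomes.

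*Outcome $k$.* We need $G_h\le z_k$ when $q_k^\circ>0$, and $G_h\ge z_k$ when $q_k^\circ<1$. Lemma S4 covers the cases where $\omega$ is dead or both rows are alive. Otherwise let $x=(\lambda,u,u')$ be the corresponding triple. By (S7),
$$G_h(x)-z_k=\Gamma(x)-\Gamma(x_k)+\Big[\langle\sigma_h-\sigma,u\rangle+\beta\bar\rho\langle\sigma_{h\lambda}-\sigma,u'\rangle-o_k\Big].$$
By (S1), the bracket has absolute value less than $\Delta$. If $x\ne x_k$, then $G_h(x)-z_k$ has the sign of $\Gamma(x)-\Gamma(x_k)$, as required. If $x=x_k$, the vectors $u,u'$ vanish at $\mathsf{slack}$ and $\mathsf{null}$. By (S10), the bracket is then zero for (T1)–(T4) and nonpositive for (T5), again as required.

*Time $0$.* An alarm yields $\gamma\Psi_\emptyset\in[0,H]$. This is below $CH$ and every $Cz_k$, and above the payment on $\mathsf{bottom}$. So the choices of $\nu^\circ$, which uses $q_k=1$ here, are optimal as well.

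The array $\Psi$ thus solves the forecaster's Bellman optimality equation. That equation is a contraction on bounded arrays, since the process continues from a working state with probability at most $1/4$. Hence $\nu^\circ$ is a best reply, and $\pi$ guarantees $\theta$. This proves Proposition S2. ∎

### Step 6: Larger depths and the upper bound

**Depth $\ell>2$.** Apply Proposition S2 with discount factor $\gamma^{\ell-1}$. After each transition, insert $\ell-2$ deterministic steps with reward zero. Decisions then occur at times $n(\ell-1)$, and the forecast for time $(n+1)(\ell-1)$ is issued at time $n(\ell-1)$. This is the timing of depth two.

Tables at the other times do not affect the trajectory. The agent can ignore their forecasts. The forecaster can report them truthfully, which makes them independent randomness for the agent. The achievable guarantees are therefore those of the depth-two instance.

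**Nonnegative rewards.** Adding a constant $c$ to all rewards and $c/(1-\gamma)$ to $\theta$ gives an equivalent instance with nonnegative rewards. With Lemma S1, this proves $\Pi^0_1$-hardness and the size bound.

**Membership in $\Pi_1^0$.** Policies form a compact product of simplices, and $v_\gamma(\cdot,\nu)$ is continuous for each $\nu$. So $\inf_\nu v_\gamma(\cdot,\nu)$ is upper semicontinuous and attains its maximum $v^*$.

Truncation after $n$ steps gives a finite zero-sum game with perfect recall, in which chance lets the forecaster replace each forecast with probability $\eta$. Its value $v_n$ is computable by linear program, and
$$v_n\le v^*\le v_n+\frac{\gamma^nR_{\max}}{1-\gamma}.$$
Thus $v^*\ge\theta$ if and only if the right-hand side is at least $\theta$ for every $n$. This is a $\Pi_1^0$ condition, which proves Theorem 2. ∎

## S3 Proof of Theorem 4

Apply Proposition S2 with $\gamma=1$, and insert delays as in Step 6. The time to reach the sink has a uniformly geometric tail, so the compactness argument of Step 6 still applies. The best guarantee $v^*$ for the total reward is attained, and $v^*\ge\theta$ if and only if $(\star)$ holds.

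Now give the sink reward $-\theta$ and make it lead to $s_0$. An *episode* runs from $s_0$ through the next visit to the sink. There is a constant $J$ that bounds the expected remaining length of an episode, conditionally on any past and under any policy and forecaster. The first $\ell-1$ transitions of an episode are deterministic. Consequently, all forecasts that matter in an episode are issued during it and concern fresh tables.

Let $N_T$ be the number of episodes that start before time $T$. Then $\mathbb EN_T\ge T/J$. The expected total reward of these episodes differs from the expected reward of the first $T$ steps by at most $J\max|r|$.

Suppose that $(\star)$ holds, and let the agent repeat a policy guaranteeing $\theta$ in each episode. Against every reliable forecaster, each episode has nonnegative expected total reward conditionally on its past. Hence the average reward is at least zero.

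Suppose that $(\star)$ fails. Put $\zeta=(\theta-v^*)/2>0$, and fix any policy. At the start of an episode, the forecaster knows everything the agent has observed. The continuation of the policy is a one-episode policy, whose guarantee is at most $v^*$. The forecaster can therefore make the episode's conditional expected total reward at most $-\zeta$. Doing so in every episode gives average reward at most $-\zeta/J<0$.

An average reward of zero can thus be guaranteed if and only if $(\star)$ holds. Adding the same constant to all rewards and to the threshold makes the rewards nonnegative and completes the reduction. ∎
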